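# Near-Exact Optimism for Matroid Semi-Bandits in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of optimistic actions in stochastic *matroid semi-bandits*. Perrault, Perchet and Valko (2019) made these actions efficiently computable at the price of doubling the exploration bonus. We lower this factor from $2$ to $1+\varepsilon$, for every matroid and every confidence region in their class. For fixed $\varepsilon$, we also lower the time per round to $O(n\log^2 m)$, where $n$ is the number of arms and $m$ is the rank. The new factor lies below the $e/(e-1)$ barrier of general submodular maximization. It is optimal: factor $1$ needs exponentially many independence queries, and no scheme is polynomial in $1/\varepsilon$. For matroids given by a rational matrix, we give a fully polynomial scheme.

## 1. Introduction

In a stochastic combinatorial semi-bandit, an agent repeatedly picks a set of arms and sees the reward of each arm it picked. Algorithms such as ESCB and ESCB-KL (Combes et al., 2015) and OLS-UCB (Degenne and Perchet, 2016) build one joint confidence region for all arms. They play a maximizer of $L+F$, where $L$ is the empirical reward and $F$ is a nonlinear exploration bonus.

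This maximization is NP-hard (Atamtürk and Gómez, 2017). A multiplicative approximation of $L+F$ does not help, since losing a fixed fraction of $L$ can cause linear regret. Perrault et al. (2019) therefore asked for an action $S$ with
$$L(S)+\kappa F(S)\ \ge\ L(O)+F(O)\qquad\text{for every action }O.\tag{1}$$
They proved that $F$ is submodular. From this they obtained $\kappa=2$ on the bases of a matroid and $\kappa=2+\varepsilon$ on its independent sets. These two routines, their Theorems 2 and 3, yield their efficient regret guarantee, Theorem 4. Two questions remain: 1° *How small can $\kappa$ be?* and 2° *How fast can that value be reached?*

**Our contributions.** Our main result, Theorem 2, attains (1) with $\kappa=1+\varepsilon$. The algorithm is deterministic, has no additive error, and takes near-linear time independent of the round $t$ (Table 1). Theorem 1 shows that $\varepsilon$ cannot be removed and that the time cannot be polynomial in $1/\varepsilon$. Theorem 3 lifts the second restriction for matroids represented over $\mathbb Q$, including spanning trees. Theorem 4 gives the resulting regret bound.

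*Table 1. Guarantees of the form (1) on a general matroid, for fixed $\varepsilon$.*

| Routine | Factor $\kappa$ | Time per round |
|---|---|---|
| LocalSearch, independent sets (Perrault et al., 2019) | $2+\varepsilon$ | $O(m^2n\log(mt))$ |
| Greedy, bases (Perrault et al., 2019) | $2$ | $O(mn)$ |
| AESCB, ESCB bonus only (Cuvelier et al., 2021) | $2$, plus additive error $s$ | $O(mn\log^3(n)/s)$ |
| Methods for arbitrary monotone submodular $F$ | at best $e/(e-1)$ | polynomial |
| **Theorem 2, bases and independent sets** | $1+\varepsilon$ | $O(n\log^2m)$ |

**Related work.** Sums of a linear and a monotone submodular function were studied by Sviridenko et al. (2017) and Buchbinder and Feldman (2024). Their methods retain about $1-1/e$ of the submodular part, which is the limit with polynomially many value queries (Nemhauser and Wolsey, 1978). Cuvelier et al. (2021) connect ESCB to budgeted linear optimization. Up to an additive error, they reach $\kappa=1$ on $m$-sets, knapsacks and paths, and $\kappa=2$ on matroids.

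We borrow several ideas from matroid optimization under a linear constraint. Ravi and Goemans (1996) combine Lagrangian relaxation with adjacency of bases. Hassin and Levin (2004) add the enumeration of size classes and matroid intersection; see Doron-Arad et al. (2026) for recent work on such problems. Our lower bound uses the paving matroids of Doron-Arad et al. (2024). What we add is the passage from (1) to a problem with a slightly enlarged budget, the near-linear running time, and a second-order rounding that shrinks the enumeration for ESCB and ESCB-KL.

Other policies attain optimal asymptotic regret (Talebi and Proutière, 2016) or optimal worst-case regret (Audibert et al., 2014); see also Ye et al. (2025) and Chen and Honda (2026). They do not compute the optimistic action of a joint confidence region.

## 2. Background

Let $([n],\mathcal I)$ be a loopless matroid of rank $m\ge2$, with set of bases $\mathcal B$. The action set $\mathcal A$ is either $\mathcal I$ or $\mathcal B$. We write $\mathbf e_A$ for the incidence vector of $A$, and $A-i+j$ for $(A\setminus\{i\})\cup\{j\}$.

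### 2.1. Stochastic Matroid Semi-Bandits

The reward vectors $\mathbf X_t\in\mathbb R^n$ are i.i.d. with mean $\boldsymbol\mu^\star$. In round $t$, the agent picks $A_t\in\mathcal A$ and observes $X_{i,t}$ for $i\in A_t$. With $A^\star$ an optimal action, let
$$\Delta(A)=(\mathbf e_{A^\star}-\mathbf e_A)^{\mathsf T}\boldsymbol\mu^\star,\qquad \Delta_{\max}=\max_{A\in\mathcal A}\Delta(A),\qquad R_T=\mathbb E\sum_{t\le T}\Delta(A_t).$$
At the start of a round, $N_i$ is the number of observations of arm $i$ and $\bar\mu_i$ is their average. At most $n$ initial rounds ensure that $N_i\ge1$ for all $i$.

### 2.2. Efficiency

An arithmetic operation, a comparison, an independence query, or an evaluation of a scalar function $h_i$ defined below costs one unit. As in Perrault et al. (2019), *efficient* means polynomial in $n$ and $\log t$ per round.

It suffices to design algorithms for $\mathcal A=\mathcal B$. For $\mathcal A=\mathcal I$, give each arm a parallel dummy copy with zero reward and zero bonus. Removing the dummies from the bases of this matroid yields exactly the sets in $\mathcal I$.

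## 3. (In)efficiency of Exact Optimism

### 3.1. A Generic Bonus

The confidence regions of Perrault et al. (2019) are either boxes, for which the problem is linear, or of the form
$$\mathcal C=[-r,r]^n\cap\Big(\bar{\boldsymbol\mu}+\Big\{\boldsymbol\delta:\ \sum_i g_i(\delta_i)\le1\Big\}\Big),\qquad r\in\{1,\infty\}.$$
Here $g_i$ is convex, nonnegative, zero at $0$, and strictly increasing to the right of $0$. Put $\ell_i=\bar\mu_i$ and
$$h_i(z)=\sup\{\delta\in[0,r-\bar\mu_i]:\ g_i(\delta)\le z\}.$$
Each $h_i:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and concave. The substitution $z_i=g_i(\delta_i)$ gives $\sup_{\boldsymbol\mu\in\mathcal C}\mathbf e_A^{\mathsf T}\boldsymbol\mu=L(A)+F(A)$, where
$$L(A)=\sum_{i\in A}\ell_i,\qquad F(A)=\max\Big\{\sum_{i\in A}h_i(z_i):\ z_i\ge0,\ \sum_{i\in A}z_i\le1\Big\}.\tag{2}$$
The bonus thus divides one unit of budget among the chosen arms. We call $z_i$ the *share* of arm $i$.

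From now on, an instance is any pair (2) with real $\ell_i$ and continuous, non-decreasing, concave $h_i\ge0$. For $s\ge1$, concavity gives $h_i(z)\le s\,h_i(z/s)$. Hence
$$\sum_{i\in A}z_i\le s\quad\Longrightarrow\quad\sum_{i\in A}h_i(z_i)\le sF(A).\tag{3}$$
Overspending the budget therefore inflates $F$ and leaves $L$ untouched, as (1) requires.

**Definition 1.** A bonus is *smooth* if every $h_i$ is twice continuously differentiable on $(0,\infty)$ and satisfies $z^2|h_i''(z)|\le h_i(z)$.

**Proposition 1.** *The bonuses with quadratic $g_i$ (ESCB, and OLS-UCB with diagonal covariance) and with Bernoulli Kullback–Leibler $g_i$ (ESCB-KL) are smooth.*

The proof is in Appendix A.

### 3.2. Lower Bounds

**Theorem 1.** *Let $\mathcal A$ be $\mathcal I$ or $\mathcal B$. Suppose a randomized algorithm attains (1) with $\kappa=1+\varepsilon$ and probability at least $2/3$ on every matroid. In the worst case it makes*

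- *$2^{\Omega(\varepsilon^{-1/4})}$ independence queries for the ESCB bonus, already with $n=\Theta(\varepsilon^{-1/4})$;*
- *$2^{\Omega(\varepsilon^{-1/2})}$ independence queries for general bonuses, already with $n=\Theta(\varepsilon^{-1/2})$.*

*In particular, exact maximization of the ESCB index takes $2^{\Omega(n)}$ queries.*

The proof is in Appendix B and needs no complexity assumption.

## 4. Efficient Algorithms for Matroid Constraints

Fix $\varepsilon\in(0,1/2]$ and let $\alpha=1/\lceil16/\varepsilon\rceil$. Set $\eta=\sqrt\alpha$ for smooth bonuses and $\eta=\alpha$ otherwise. Our algorithm discards arms that are not needed, enumerates the large shares, and sets the small shares through prices.

### 4.1. Discarding Arms

Let $\mathcal Z$ consist of the numbers $(\alpha/m)(1+\alpha)^j$, $j\ge0$, up to the first one that is at least $1$. Rounding $z\in[0,1]$ up to $\mathcal Z$ gives at most $(1+\alpha)z+\alpha/m$.

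For $z\in\mathcal Z$, let $G_z$ be a maximum-weight basis for the weights $\ell_i+h_i(z)$. We keep only the arms in $E=\bigcup_{z\in\mathcal Z}G_z$.

**Lemma 1.** *For every basis $O$ there is a basis $O'\subseteq E$ with $L(O')+(1+2\alpha)F(O')\ge L(O)+F(O)$.*

### 4.2. Enumerating Large Shares

Call the numbers $\alpha(1+\eta)^j$, $j\ge0$, *levels*. A *profile* is a possibly empty multiset $\mathbf v=\{sy_1,\dots,sy_q\}$ such that:

- the $y_j$ are levels and $q\le m$;
- the common factor $s$ lies in $\{1,1+\alpha,1+2\alpha,\dots,2\}$;
- the entries $v_j=sy_j$ sum to at most $1$.

Note that $q\le1/\alpha$. We write $Z_{\mathbf v}=1-\sum_jv_j+2\alpha$, so $0<Z_{\mathbf v}\le2$.

A *configuration* for $\mathbf v$ is a basis $S\subseteq E$ with shares. In it, $q$ distinct arms receive $v_1,\dots,v_q$. The other arms are *light* and receive shares in $\mathcal Z_0=\{0\}\cup(\mathcal Z\cap[0,2\alpha])$. Its *value* is $L(S)+\sum_{i\in S}h_i(z_i)$, and its *load* is the sum of its light shares.

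**Lemma 2.** *There are $2^{O(1/\alpha)}$ profiles in general, and $2^{O(\alpha^{-1/2}\log^2(1/\alpha))}$ in the smooth case. For every basis $O\subseteq E$, some profile $\mathbf v$ has a configuration with load at most $Z_{\mathbf v}$ and value at least $L(O)+(1-2\alpha)F(O)$.*

The factor $s$ restores the total of the large shares after rounding. This nearly cancels the first-order error, so smooth bonuses tolerate much coarser levels.

### 4.3. Pricing Small Shares

For prices $\boldsymbol\lambda\in\mathbb R_+^E$, let $\mathrm{Best}(\mathbf v,\boldsymbol\lambda)$ be a configuration maximizing
$$\text{value}-\sum_{i\text{ light}}\lambda_iz_i.\tag{4}$$
A light arm always takes the smallest maximizer of $h_i(z)-\lambda_iz$ over $\mathcal Z_0$.

**Lemma 3.** *With suitable tie-breaking, $\mathrm{Best}(\mathbf v,\boldsymbol\lambda)$ is computable in time $\mathrm{poly}(1/\alpha)\,|E|\log m$. Changing one price changes its load by at most $4\alpha$.*

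Let $a_i=h_i(1)$. The set $\Lambda$ contains $0$ and, for every $i\in E$ with $a_i>0$, the numbers $\alpha a_i(1+\alpha)^j$, $j\ge0$, up to the first one that is at least $ma_i/\alpha$.

The *price path* starts with all prices equal to $\max\Lambda$. It lowers them to the next element of $\Lambda$, one arm at a time in a fixed order, and repeats until all prices are zero.

> **Algorithm 1: ProfileSearch**
>
> 1. Compute $E$. Then multiply every $h_i$ by $\gamma=(1+2\alpha)/(1-2\alpha)$, and build and sort $\Lambda$.
> 2. For each profile $\mathbf v$, record one configuration:
>    - If $\mathrm{Best}(\mathbf v,\mathbf 0)$ has load at most $(1+\alpha)Z_{\mathbf v}$, record it.
>    - Otherwise, bisect the price path to find consecutive vectors at which the load passes from at most $(1+\alpha)Z_{\mathbf v}$ to above it. Record the configuration of the second vector.
> 3. Output the basis $S$ of the recorded configuration with the largest *score*, defined as its value plus $2\alpha\max_{i\in S}a_i$.

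**Theorem 2.** *For every matroid, for $\mathcal A=\mathcal I$ or $\mathcal B$, and for every instance (2), Algorithm 1 outputs $S\in\mathcal A$ such that*
$$L(S)+(1+\varepsilon)F(S)\ge L(O)+F(O)\qquad\forall O\in\mathcal A.$$
*Its running time is at most $C(\varepsilon)\,n\log^2m$. Here $C(\varepsilon)=2^{O(1/\varepsilon)}$ in general, and $C(\varepsilon)=2^{O(\varepsilon^{-1/2}\log^2(1/\varepsilon))}$ for smooth bonuses.*

The three lemmas and the theorem are proved in Appendix C. Choosing $\varepsilon_t=1/\log\log t$ for large $t$ keeps the time polylogarithmic in $t$. Thus an efficient implementation can have $\kappa\to1$.

### 4.4. Represented Matroids

**Theorem 3.** *If the matroid is given by a rational matrix, then (1) with $\kappa=1+\varepsilon$ can be attained deterministically in time polynomial in $1/\varepsilon$ and the size of the matrix.*

The proof is in Appendix D.

### 4.5. Regret

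Assume $\mathbb E\,e^{\boldsymbol\theta^{\mathsf T}(\mathbf X_1-\boldsymbol\mu^\star)}\le e^{\|\boldsymbol\theta\|_2^2/2}$ for all $\boldsymbol\theta\in\mathbb R^n$. Let
$$\beta_t=8\log t+4m\log\big(2(n+1)\log_2(2t)\big).$$

**Theorem 4.** *After initialization, play the output of Algorithm 1 with $\ell_i=\bar\mu_i$ and $h_i(z)=\sqrt{\beta_tz/N_i}$. Each round takes time at most $C(\varepsilon)\,n\log^2m$, and for all $T$,*
$$R_T\le4(2+\varepsilon)\sqrt{n\log(1+m)\,\beta_TT}+(n+2)\Delta_{\max}.$$

The proof is in Appendix E. For long horizons the bound is $O(\sqrt{n\log(m)\,T\log T})$, where Perrault et al. (2019, Theorem 4) have $\log^2m$ in place of $\log m$. Both simplified rates require a long horizon, since the minimax regret on $m$-sets is $\Omega(\sqrt{nmT})$ for $m\le n/2$.

We do not claim a new best regret rate among all policies: $O(\sqrt{nmT})$ is known for bounded rewards (Audibert et al., 2014). The advance over the state of the art is in the factor $\kappa$ and the time needed to reach it.

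## 5. Discussion

The exploration bonus has more structure than submodularity, and this structure allows any factor above $1$ on every matroid. The exact dependence on $\varepsilon$ is not settled here. For ESCB, the logarithm of the query cost lies between $\varepsilon^{-1/4}$ and roughly $\varepsilon^{-1/2}$. Our constants are also large, so Greedy remains preferable in practice. Finally, we do not treat the budgeted setting of Perrault et al. (2019), whose Lagrangian contains two separate bonuses.

## A. Proof of Proposition 1

Smoothness is preserved by rescaling the argument or the value of $h$. For $h(z)=\sqrt z$, we have $z^2|h''|=h/4$.

In the KL case, after rescaling, $h(z)=q-p$, where $z=\mathrm{kl}(p,q)$ and $q\ge p$. If $p=1$ then $h=0$. Otherwise, implicit differentiation gives
$$h'=\frac{q(1-q)}{q-p},\qquad |h''|=\frac{q(1-q)\big((q-p)^2+p(1-p)\big)}{(q-p)^3}\le\frac{q^2(1-q)(1-p)}{(q-p)^3},$$
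where we used $(q-p)^2\le(q-p)(1-p)$. Since the logarithmic mean dominates the geometric mean,
$$z=\int_p^q\frac{u-p}{u(1-u)}\,du\le\frac{q-p}{q}\log\frac{1-p}{1-q}\le\frac{(q-p)^2}{q\sqrt{(1-p)(1-q)}}.$$
Together these give $z^2|h''|\le q-p=h$. ∎

## B. Proof of Theorem 1

Take $n=2m$. The sum $\sum_{i\in S}i$ takes $m^2+1$ values over the $m$-subsets of $[n]$. Let $W\le2m^2$ be a most frequent value, and let $\mathcal H$ be the family of $m$-sets with this sum. Then
$$|\mathcal H|\ge\binom{2m}{m}\Big/(m^2+1)=2^{\Omega(m)}.$$

No two members of $\mathcal H$ differ by a single exchange. So for any subfamily of $\mathcal H$, the sets of size at most $m$ outside that subfamily form a matroid (Doron-Arad et al., 2024, Lemma 2.2). Let $M_0$ exclude all of $\mathcal H$, and let $M_H$ exclude $\mathcal H\setminus\{H\}$.

Put $\ell_i=5-i/(2W)$ and $w(S)=\sum_{i\in S}i/W$. Sets of size at most $m$ have $w\le3$. In $M_H$, every basis other than $H$ has $|w-1|\ge1/W$.

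*ESCB bonus.* Take $h_i(z)=\sqrt{iz/W}$ and $m=\lfloor(144\varepsilon)^{-1/4}\rfloor$. Up to a common scaling of $L$ and $F$, this is ESCB with counts $N_i=n!/i$, whose logarithms are polynomial in $n$. Here $F=\sqrt w<2$, and on bases
$$L+F=5m+\tfrac12-\tfrac12(\sqrt w-1)^2.$$
Every other basis falls short of $H$ by at least $1/(18W^2)\ge2\varepsilon>\varepsilon F$.

*General bonus.* Take $h_i(z)=z+\min\{z,i/W\}$ and $m=\lfloor(9\varepsilon)^{-1/2}\rfloor$. On nonempty sets $F=1+\min\{1,w\}\le2$, and on bases
$$L+F=5m+\tfrac32-\tfrac12|w-1|.$$
Every other basis falls short of $H$ by at least $1/(2W)>2\varepsilon\ge\varepsilon F$.

In both cases, a set of fewer than $m$ arms has $L+(1+\varepsilon)F\le5(m-1)+3<5m$. Thus $H$ is the only valid output on $M_H$.

Now fix the random bits of an algorithm making at most $Q$ queries, and run it on $M_0$. At most $Q+1$ members of $\mathcal H$ are queried or output. For every other $H$, the run on $M_H$ is identical and fails. Averaging over $H$ and the random bits gives $Q+1\ge\frac23|\mathcal H|$. ∎

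## C. Proof of Theorem 2

We use two known results.

**Fact 1** (see Schrijver, 2003, Chapters 39–41).

- If $B,B'$ are bases and $i\in B\setminus B'$, then some $j\in B'\setminus B$ makes both $B-i+j$ and $B'-j+i$ bases.
- The convex hull of the common bases of two matroids is the intersection of their base polytopes. A maximum-weight common basis can be found with polynomially many queries, additions, subtractions and comparisons.
- At any point of a base polytope, the tight rank constraints are linearly spanned by those of a chain of tight sets ending with the ground set.

**Fact 2** (Murota, 1997; Dress and Wenzel, 1990). Let $c$ be a linear weight and $1\le q\le m$. For a $q$-set $H$, put $f(H)=\max\{c(B):H\subseteq B\in\mathcal B\}$, with $f(H)=-\infty$ if $H$ is dependent. Then $f$ is a valuated matroid: for independent $q$-sets $H,G$ and $i\in H\setminus G$, some $g\in G\setminus H$ satisfies
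$$f(H)+f(G)\le f(H-i+g)+f(G-g+i).$$
Moreover, the sum of $f$ and any linear function is maximized as follows. Start from any independent $q$-set, and replace each of its $q$ original elements in turn by a best replacement, possibly itself.

### Proof of Lemma 1

Round the optimal shares of $O$ up to $\mathcal Z$. Their total is at most $1+2\alpha$, and the value does not decrease.

Suppose the current basis contains an arm $i\notin E$, with share $z$. Apply Fact 1 to this basis and $G_z$, obtaining $j\in G_z$. Since $G_z-j+i$ is a basis and $G_z$ is optimal, $\ell_j+h_j(z)\ge\ell_i+h_i(z)$. Replace $i$ by $j$ and give $j$ the share $z$.

After at most $m$ replacements, the basis lies in $E$. Inequality (3) finishes the proof. ∎

### Proof of Lemma 2

*Counting.* Write $y_j=\alpha(1+\eta)^j$ and $b=\eta/\alpha\ge1$. Weight each multiset of levels by $e^{(1-\text{sum})/\eta}$. The number of multisets with sum at most $1$ is then at most
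$$e^{1/\eta}\prod_{j\ge0}\big(1-e^{-y_j/\eta}\big)^{-1}\le e^{1/\eta}\prod_{j\ge0}\big(1+b(1+\eta)^{-j}\big).$$
At most $1+2\eta^{-1}\log b$ factors have $(1+\eta)^j\le b$, and each is at most $2b$. The logarithms of the other factors sum to at most $2/\eta$. The count is therefore $\exp O(\eta^{-1}(1+\log^2b))$. There are $1+1/\alpha$ choices of $s$, which gives both bounds.

*Rounding.* Let $(z_i)$ be optimal shares for $O$. Put $H=\{i:z_i\ge\alpha\}$ and $Y=\sum_{i\in H}z_i$. If $H$ is empty, use the empty profile. Otherwise round each $z_i$, $i\in H$, down to a level $y(i)$. Choose the largest allowed $s$ with $s\sum_Hy(i)\le Y$, and set $v_i=s\,y(i)$. Since $Y<(1+\eta)\sum_Hy(i)$, we have $s<1+\eta$, and so
$$\frac{z_i}{1+\eta}\le v_i\le(1+\eta)z_i,\qquad (1-\alpha)Y\le\sum_Hv_i\le Y.$$

Round the remaining shares up to $\mathcal Z$. They land in $\mathcal Z_0$ and lose no value. Their total is at most $(1+\alpha)(1-Y)+\alpha\le Z_{\mathbf v}$. It remains to prove
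$$\sum_Hh_i(v_i)\ge(1-2\alpha)\sum_Hh_i(z_i).\tag{5}$$
When $\eta=\alpha$, this follows from $h_i(v_i)\ge h_i(z_i)/(1+\alpha)$.

In the smooth case, budget can be moved in either direction between arms of $H$. Optimality therefore forces $h_i'(z_i)$ to equal a common $\nu\ge0$ on $H$. By concavity, $\nu Y\le\sum_Hh_i(z_i)$. For $x$ between $z_i$ and $v_i$,
$$|h_i''(x)|\le h_i(x)/x^2\le(1+\eta)^2h_i(z_i)/z_i^2.$$
Taylor's formula now gives
$$\sum_Hh_i(v_i)\ge\sum_Hh_i(z_i)-\alpha\nu Y-\tfrac12\eta^2(1+\eta)^2\sum_Hh_i(z_i).$$
Since $\eta^2=\alpha$ and $(1+\eta)^2\le2$, we obtain (5). ∎

### Proof of Lemma 3

Replace each arm $i\in E$ by parallel copies $(i,j)$ with *labels* $j=0,\dots,q$. Give them the weights
$$c_{i0}=\ell_i+\max_{z\in\mathcal Z_0}\big(h_i(z)-\lambda_iz\big),\qquad c_{ij}=\ell_i+h_i(v_j)\quad(j\ge1).$$
Maximizing (4) means finding a maximum-weight basis that uses label $0$ exactly $m-q$ times and every other label once. These *labelled bases* are the common bases with a partition matroid.

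To break ties, number the copies once and add $\xi^k$ to the weight of the $k$-th, for an infinitesimal $\xi>0$. Distinct labelled bases then have distinct weights. Every comparison below involves only $\mathrm{poly}(q+1)$ weights, so treating $\xi$ symbolically costs a factor $\mathrm{poly}(q+1)$.

*Change of one price.* Changing $\lambda_i$ alters only the weight of $(i,0)$. Suppose the optimum changes from $T$ to $T'$. Then one of them is the unique best labelled basis containing $(i,0)$, and the other is the unique best avoiding it. At the value of $c_{i0}$ where they tie, they are the only maximizers. So they span an edge of the polytope of labelled bases.

Let $x$ be the midpoint of this edge, and let $D=T\triangle T'$ have $2d$ elements. The chain of Fact 1 at $x$ splits $D$ into $k_1$ nonempty parts. The labels split $D$ into $k_2$ nonempty parts. Each part has integral $x$-mass, and $x=1/2$ on $D$. Thus each part has even size, and $k_1,k_2\le d$.

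Consider the vectors supported on $D$ that sum to zero on every part of both partitions. They preserve all constraints tight at $x$, so they form a space of dimension at most $1$. The equations of each partition add up to the same equation, so the dimension is at least $2d-(k_1+k_2-1)$. Hence $k_1=k_2=d$.

Each label therefore meets $D$ in zero or two copies. At most one arm becomes light, and at most one ceases to be light. Among the arms that stay light, only $i$ can change its share. Light shares lie in $[0,2\alpha]$, so the load changes by at most $4\alpha$. This also holds if the labelled basis does not change.

*Computation.* For $q=0$, the greedy algorithm suffices. Otherwise let $f$ be as in Fact 2 for the weights $c_{i0}$, and put $b_{ij}=c_{ij}-c_{i0}$. We must maximize
$$f(\{i_1,\dots,i_q\})+\sum_{j=1}^qb_{i_jj}$$
over distinct arms $i_1,\dots,i_q$. For each $j$, let $K_j$ be a $q$-set maximizing $f(K)+\sum_{i\in K}b_{ij}$. Let $X=\bigcup_jK_j$, so $|X|\le q^2$.

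Some optimal choice has all $i_j\in X$. Indeed, let $H=\{i_1,\dots,i_q\}$ be optimal with $i_j\notin X$. Fact 2 and the optimality of $K_j$ give $g\in K_j\setminus H$ with
$$f(H-i_j+g)-f(H)\ \ge\ f(K_j)-f(K_j-g+i_j)\ \ge\ b_{i_jj}-b_{gj}.$$
So replacing $i_j$ by $g$ loses nothing, and we may repeat.

By Fact 2, each $K_j$ is found in $q$ replacement steps. A step compares the values $f(H'+i)$ over all $i\notin H'$, for an independent set $H'$ of size $q-1$. Extend $H'$ greedily to a basis $B=H'\cup\{e_1,e_2,\dots\}$, in decreasing order of weight.

- If $i\in B$, then $f(H'+i)$ is the weight of $B$.
- Otherwise, bisect to find the least $k$ such that $H'\cup\{e_1,\dots,e_k,i\}$ is dependent. If $k=0$, then $f(H'+i)=-\infty$. If $k>0$, the greedy extension of $H'+i$ is $B-e_k+i$.

A step thus takes $O(|E|\log|E|)$ operations.

Finally, let $B_0$ be the greedy basis for the weights $c_{i0}$, and let $B_X$ be the greedy basis after contracting $X$. When extending an independent $H\subseteq X$, greedy takes an arm outside $H$ exactly when it is not spanned by $H$ and the earlier arms. The extension therefore contains $B_X$ and lies within $B_0\cup X$. By the same criterion $B_X\subseteq B_0$, and $|B_0\setminus B_X|\le|X|$.

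We may thus contract $B_X$, keeping its arms light, and delete all arms outside $B_0\cup X$. At most $2q^2$ arms remain, and Fact 1 finishes in time $\mathrm{poly}(q)$. The time bound follows from $q\le1/\alpha$, $|\mathcal Z|=O(\alpha^{-1}\log(m/\alpha))$ and $|E|\le m|\mathcal Z|$. ∎

### Proof of Theorem 2

From here on, $h_i$ and $a_i$ denote the quantities after multiplication by $\gamma$. The corresponding bonus is $\gamma F$.

**The bisection is valid.** Every nonzero light share lies in $[\alpha/m,1]$ and earns at most $a_i$. Hence
$$\lambda_i\ge ma_i/\alpha\quad\Longrightarrow\quad\text{the light share of arm }i\text{ is }0.\tag{6}$$
So the load is zero at the start of the price path. Bisection keeps an earlier vector with load at most the threshold and a later one with load above it. No monotonicity is needed.

**Upper bound on scores.** By Lemma 3, the shares of any recorded configuration total at most
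$$\sum_jv_j+(1+\alpha)Z_{\mathbf v}+4\alpha\le1+8\alpha.$$
Also $a_i\le\gamma F(S)$ for $i\in S$. By (3), the score is at most $L(S)+(1+10\alpha)\gamma F(S)$.

**Lower bound on the best score.** Fix a basis $O$. Apply Lemma 1, and then Lemma 2 with the bonus $\gamma F$. We obtain a profile $\mathbf v$ and a configuration with load at most $Z_{\mathbf v}$ and value
$$V^\star\ge L(O')+(1-2\alpha)\gamma F(O')\ge L(O)+F(O).$$
Let $V$ be the value recorded for $\mathbf v$. If it was recorded in the first case of Step 2, then $V\ge V^\star$.

Otherwise, its prices all lie in $\{\lambda^-,\lambda^+\}$, for consecutive elements $\lambda^-<\lambda^+$ of $\Lambda$. Its load exceeds $(1+\alpha)Z_{\mathbf v}$. Optimality in (4) gives
$$V-(1+\alpha)\lambda^-Z_{\mathbf v}\ \ge\ V^\star-\lambda^+Z_{\mathbf v}.$$
If $\lambda^+\le(1+\alpha)\lambda^-$, then again $V\ge V^\star$.

Suppose instead that $\lambda^+>(1+\alpha)\lambda^-$. The load is positive, so some light arm $i$ has a positive share. By (6), $\lambda^-<ma_i/\alpha$. If $\lambda^-\ge\alpha a_i$, the grid of arm $i$ would have a point in $(\lambda^-,(1+\alpha)\lambda^-]$, contradicting consecutiveness. So $\lambda^-<\alpha a_i$. Since $\alpha a_i\in\Lambda$, we get $\lambda^+\le\alpha a_i$, and therefore $V\ge V^\star-2\alpha a_i$.

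In every case the score is at least $V^\star$. The output thus satisfies (1) with
$$\kappa=\frac{(1+10\alpha)(1+2\alpha)}{1-2\alpha}\le1+16\alpha\le1+\varepsilon,$$
where we used $\alpha\le1/32$.

**Time complexity.** Each $G_z$ costs $O(n\log m)$: read the arms in batches of $m$, and rerun greedy on each batch together with the arms retained so far. Step 1 therefore costs $\mathrm{poly}(1/\alpha)\,n\log^2m$, including the sorting of $\Lambda$.

The price path has length at most $|E||\Lambda|=\mathrm{poly}(m/\alpha)$ and is accessed by index. Each profile thus needs $O(\log(m/\alpha))$ calls to $\mathrm{Best}$. Lemmas 2 and 3 give the stated total. ∎

## D. Proof of Theorem 3

We reduce to bases of prescribed integer weight and use the determinant method of Barahona and Pulleyblank (1987) and Camerini et al. (1992). Parallel copies preserve representability, so take $\mathcal A=\mathcal B$.

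In this proof let $\alpha=\varepsilon/3$, $\tilde h_i=h_i/(1-\alpha)$ and $\tilde F=F/(1-\alpha)$. Let $O$ maximize $L+F$. We try every possible value of $a=\max_{i\in O}\tilde h_i(1)$, and analyze the correct guess, for which $a\le\tilde F(O)\le ma$. If $a=0$, a basis maximizing $L$, with zero shares, suffices. Otherwise delete the arms with $\tilde h_i(1)>a$, and discard the guess if the rank drops.

*Bounding the linear weights.* Sort the remaining arms by decreasing $\ell_i$, and cut the list at every gap larger than $ma$. Each prefix $P$ ending at a cut is spanned by $O\cap P$. Otherwise one exchange would raise $L$ by more than $ma\ge F(O)$, contradicting optimality.

We may therefore pass to the direct sum of the successive minors defined by these prefixes. Its bases are bases of the original matroid and include $O$. Gaussian elimination gives a rational representation. Subtracting from $\ell_i$ its minimum on each summand changes $L$ by a constant and leaves $0\le\ell_i=O(nma)$.

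*Rounding.* Let $U=\lceil m/\alpha\rceil$. Replace arm $i$ by parallel copies $(i,u)$, $0\le u\le U$, of size $u$ and profit
$$p_{iu}=\big\lfloor(\ell_i+\tilde h_i(u/U))\,U/a\big\rfloor.$$
Sizes and profits are polynomially bounded nonnegative integers. Let $M$ be an $m$-row matrix representing the copies. By the Cauchy–Binet formula,
$$\det\big(M\,\mathrm{diag}(x^uy^{p_{iu}})\,M^{\mathsf T}\big)=\sum_B\det(M_B)^2\,x^{\mathrm{size}(B)}y^{\mathrm{profit}(B)}.$$
No terms cancel, so interpolation reveals the largest profit among bases of size at most $U+m$. We recover such a basis by deleting copies as long as the corresponding coefficient stays nonzero.

*Guarantee.* Rounding the optimal shares of $O$ up to multiples of $1/U$ gives size at most $U+m$. The floors lose at most $ma/U\le\alpha a$. In terms of the original $L$, the basis $S$ found therefore has
$$L(S)+\sum_{i\in S}\tilde h_i(u_i/U)\ \ge\ L(O)+\tilde F(O)-\alpha a\ \ge\ L(O)+F(O).$$
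Over all guesses, output the candidate with the largest left-hand side. By (3), that quantity is at most $L(S)+(1+\alpha)\tilde F(S)\le L(S)+(1+\varepsilon)F(S)$. ∎

## E. Proof of Theorem 4

*Concentration.* We use mixtures and peeling, as in Degenne and Perchet (2016). Fix a round $t$ after initialization and an action $A$. Put $D_i=N_i(\bar\mu_i-\mu_i^\star)$. Applying the sub-Gaussian assumption round by round gives
$$\mathbb E\exp\sum_{i\in A}\big(\theta_iD_i-\theta_i^2N_i/2\big)\le1.$$
Fix powers of two $1\le\tau_i\le t$, and integrate over independent $\theta_i\sim\mathcal N(0,1/\tau_i)$. This yields
$$\mathbb E\prod_{i\in A}\sqrt{\frac{\tau_i}{\tau_i+N_i}}\,\exp\frac{D_i^2}{2(\tau_i+N_i)}\le1.$$
When $\tau_i\le N_i<2\tau_i$ for all $i\in A$, the product is at least $3^{-m/2}\exp\big(\frac14\sum_{i\in A}D_i^2/N_i\big)$.

There are at most $(n+1)^m$ actions and $(\log_22t)^m$ choices of $(\tau_i)$. By Markov's inequality and a union bound, with probability at least $1-t^{-2}$, every action has $\sum_{i\in A}D_i^2/N_i\le\beta_t$. On this event, Cauchy–Schwarz gives
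$$|\mathbf e_A^{\mathsf T}(\bar{\boldsymbol\mu}-\boldsymbol\mu^\star)|\le\sqrt{\beta_t\sum_{i\in A}1/N_i}=F(A)\qquad\forall A\in\mathcal A.$$
Theorem 2 then implies $\Delta(A_t)\le(2+\varepsilon)F(A_t)$. Initialization and the failure events contribute at most $(n+2)\Delta_{\max}$ to $R_T$.

*Summation.* Let $\tau=T/n$. In $\sum_t\sqrt{\sum_{i\in A_t}1/N_i}$, split each inner sum according to whether $N_i\le\tau$. Each arm is played at most once with a given count. The small counts therefore contribute at most $n\sum_{k\le\tau}k^{-1/2}\le2\sqrt{nT}$.

For a count $k>\tau$, use $1/k\le2/(k+\tau)$. Let $T_i$ be the total number of plays of arm $i$, so that $\sum_iT_i\le mT$. By Cauchy–Schwarz and Jensen's inequality, the large counts contribute at most
$$\sqrt{2T\sum_i\log(1+T_i/\tau)}\le\sqrt{2nT\log(1+m)}.$$
For $m\ge2$, the two parts total at most $4\sqrt{nT\log(1+m)}$. Multiplying by $(2+\varepsilon)\sqrt{\beta_T}$ completes the proof. ∎
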